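\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Ber}{Ber}

\title{Unrandomized Prediction Sets with\\ Dimension-Free Conditional Guarantees}
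\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction sets that remain valid under every covariate shift in a linear class of dimension $d$. Gibbs, Cherian and Cand\`es construct such sets with a coverage error of order $d/n$, and they eliminate this error by randomizing the output. We show that the factor $d$ can be removed without randomizing. Under the same assumptions, a deterministic threshold rule that ignores the order of the data covers with probability at least $1-\alpha$ under every shift in the class. Its two-sided error is $O(1/(\alpha n))$ in every dimension. This is the best possible dimension-free bound, and no unrandomized rule that is valid under exchangeability alone can attain it. The sets are informative: under regularity conditions on the scores only, the threshold estimates the conditional quantile at the rate $d\log(n)/n$, up to approximation error. For infinite dimensional classes we obtain explicit error bounds in terms of combinatorial discrepancy. The price is computational, since each prediction requires two integer programs.
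\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be independent draws from an unknown law $P$. Given the first $n$ pairs and $X_{n+1}$, we want a set $\hat C(X_{n+1})$ that contains $Y_{n+1}$ with probability $1-\alpha$. Useful sets cannot achieve this conditionally on $X_{n+1}$ for every $P$ \citep{Vovk2012,Barber2021}. \citet{GCC} therefore ask that
\[
\Err(f):=\E\big[f(X_{n+1})\big(\ind\{Y_{n+1}\in\hat C(X_{n+1})\}-(1-\alpha)\big)\big]
\]
be small for all $f$ in a chosen class $\cF$. Their main result (Theorem 2 of that paper) concerns a linear class of dimension $d$ and a set computed by quantile regression of the conformity scores. It states that $\Err(f)\ge0$ for non-negative $f\in\cF$ and that, for continuous scores,
\begin{equation}\label{eq:old}
|\Err(f)|\le\frac{d}{n+1}\,\E\Big[\max_{1\le i\le n+1}|f(X_i)|\Big],\qquad f\in\cF.
\end{equation}

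Each added feature thus makes the guarantee weaker. The known remedy is to randomize, which gives $\Err(f)=0$ \citep[Proposition 4]{GCC}. Two analysts with the same data may then report different sets, and the difference grows with $d/n$. \citet{GCC2} identify this as one of the two main drawbacks of the method. In their simulation with $d=40$ and $n=200$, the random draw changes the average cutoff by a factor of almost $2.5$. They propose deterministic alternatives, for which they prove asymptotic marginal coverage.

This paper asks how small the finite-sample error can be without randomization. We call a rule \emph{unrandomized} if it is a measurable function of the data and is unchanged when the $n$ calibration pairs are permuted. The second condition is needed because the order of an i.i.d.\ sample can itself serve as a random seed. The set behind \eqref{eq:old} is unrandomized in this sense.

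\subsection{Preview of contributions}

We construct an unrandomized set for which the factor $d$ in \eqref{eq:old} becomes $C/\alpha$, with $C$ a universal constant. The one-sided guarantee is retained, and no distributional assumption is added.

\subsubsection{Group-conditional coverage}

For a finite collection $\cG$ of overlapping groups, \eqref{eq:old} bounds the overcoverage on $G\in\cG$ by $|\cG|/((n+1)\PP(X\in G))$. For continuous scores, our set satisfies
\[
1-\alpha\le\PP(Y_{n+1}\in\hat C(X_{n+1})\mid X_{n+1}\in G)\le1-\alpha+\frac{C}{\alpha(n+1)\PP(X\in G)}.
\]
For fixed $\alpha$, every group has an error of the order it would have if it were the only group.

\subsubsection{Coverage under covariate shift}

For a class of $d=n^{0.9}$ features, the factor multiplying the expected maximum in \eqref{eq:old} falls from order $n^{-0.1}$ to order $n^{-1}$. This gain cannot come from a better analysis of a conformal method. Every unrandomized rule whose validity rests on exchangeability has worst-case error of order at least $d/n$, even on i.i.d.\ data. Our method uses independence, through the binomial law of the rank of the test covariate.

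Accurate coverage alone can be obtained by sets that ignore the responses. We therefore also prove that our threshold tracks the conditional quantile of the score when $d\log n$ is small compared with $n$. This is the hardest part of the argument.

\subsection{Outline}

Section~\ref{sec:finite} presents the method, its guarantees and the lower bounds. Section~\ref{sec:infinite} treats infinite dimensional classes. Section~\ref{sec:comp} covers computation, and Section~\ref{sec:choice} discusses the choice of class and the limitations of the method. Complete proofs are in the Appendix.

\medskip\noindent\textbf{Notation}: We write $N=n+1\ge2$ and $\epsilon=\alpha/N$, and we take $\alpha\in(0,1/2]$ unless stated otherwise. The score $S:\cX\times\mathcal Y\to\R$ is fixed, and $S_i=S(X_i,Y_i)$. Weight functions $f$ are assumed integrable. For $f\ge0$, $\PP_f$ is the law under which the test covariate alone is drawn from $f\,dP_X/\E[f(X)]$, with $P_{Y\mid X}$ unchanged. The coverage under $\PP_f$ equals $1-\alpha+\Err(f)/\E[f(X)]$. The letter $C$ denotes universal constants that may change between lines, and subscripts list any parameters on which they depend.

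\section{Dimension-free protection against finite dimensional shifts}\label{sec:finite}

\subsection{Warm-up: coverage without scores}\label{sec:warm}

We begin with a rule that is accurate but useless. Suppose that $X$ is uniform on $[0,1]$, and fix a binary \emph{pattern} $u=(u_0,\dots,u_n)$. Let $R$ be the number of calibration covariates below $X_N$. Output the empty set if $u_R=1$ and all of $\mathcal Y$ otherwise. Given $X_N=v$, the miscoverage is the Bernstein polynomial
\[
B_u(v):=\sum_{k=0}^nu_k\binom nkv^k(1-v)^{n-k}.
\]
The binomial law averages out rapid oscillations of $u$. A well-chosen pattern therefore keeps $B_u$ just below $\alpha$ on almost all of $[0,1]$.

\begin{lemma}\label{lem:pattern}
For every $n$ and $\alpha$ there is an explicit $u\in\{0,1\}^{N}$ with the following properties.
\begin{enumerate}
\item[(i)] $B_u(v)\le\alpha-\epsilon$ for all $v\in[0,1]$.
\item[(ii)] $\int_0^1(\alpha-B_u(v))\,dv\le C/(\alpha N)$.
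\item[(iii)] There is a sequence $\eta:\mathbb Z\to[-2,2]$ such that $\sum_{k=0}^n|u_k-\alpha-\eta_k|\le C/\alpha$ and
\[
\big|\E[\eta_{c+\Poi(\tau)}]\big|\le C_\alpha(1+\tau)^{-3/2}\qquad\text{for all }c\in\mathbb Z,\ \tau\ge0.
\]
\end{enumerate}
\end{lemma}

We fix this pattern from now on. Properties (i) and (ii) give coverage. Property (iii) will be used to show that our final sets are informative.

If the rule above is applied to each of the $N$ points in turn, it places its errors without regard to the scores. Split conformal prediction, run at level $\sum_ku_k/N$, makes the same number of errors but moves them to the largest scores. Our method also moves errors toward large scores, while nearly preserving their $f$-weighted count for every $f\in\cF$.

\subsection{Finite dimensional classes}\label{sec:main}

Let $\cF=\{\Phi(\cdot)^\top\beta:\beta\in\R^d\}$ for a measurable map $\Phi:\cX\to\R^d$, and write $\Phi_i=\Phi(X_i)$. Sort $\Phi_1,\dots,\Phi_N$ lexicographically. Let $R_i\in\{0,\dots,n\}$ be the position of $\Phi_i$, and define the \emph{reference labels} $\xi_i=u_{R_i}$. The \emph{admissible} error vectors are
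\begin{equation}\label{eq:range}
\cZ=\cZ(\epsilon):=\Big\{z\in\{0,1\}^N:\ \sum_{i=1}^N(z_i-\xi_i)\Phi_i=\sum_{i=1}^N\theta_i\Phi_i\ \text{ for some }\theta\in[-\epsilon,\epsilon]^N\Big\}.
\end{equation}
This set contains $\xi$. It does not depend on how ties in the sorting are broken, because tied points have equal features. Every $z\in\cZ$ satisfies
\begin{equation}\label{eq:balance}
\Big|\sum_{i=1}^Nf(X_i)(z_i-\xi_i)\Big|\le\epsilon\sum_{i=1}^N|f(X_i)|,\qquad f\in\cF.
\end{equation}

We assign the errors by maximizing $\sum_iz_iS_i$ over $\cZ$. A candidate response is kept if some maximizer leaves the test point covered. This is a threshold rule. For $a\in\{0,1\}$ let
\begin{equation}\label{eq:programs}
M_a:=\max\Big\{\sum_{i=1}^nz_iS_i:\ z\in\cZ,\ z_N=a\Big\},
\end{equation}
where the maximum of the empty set is $-\infty$. At least one of $M_0,M_1$ is finite, and we define
\begin{equation}\label{eq:set}
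\hat t:=M_0-M_1\in[-\infty,\infty],\qquad\hat C(X_{n+1}):=\{y:S(X_{n+1},y)\le\hat t\,\}.
\end{equation}
The rule is unrandomized. Our main result describes its coverage.

\begin{theorem}\label{thm:main}
Let the data be i.i.d.\ from an arbitrary $P$, and let $d$ and $\Phi$ be arbitrary. For every non-negative $f\in\cF$ with $\E[f(X)]>0$, the set \eqref{eq:set} satisfies
\[
\PP_f(Y_{n+1}\in\hat C(X_{n+1}))\ge1-\alpha.
\]
If the law of $S\mid X$ is continuous, then for every $f\in\cF$,
\begin{equation}\label{eq:new}
|\Err(f)|\le\frac{C}{\alpha(n+1)}\,\E\Big[\max_{1\le i\le n+1}|f(X_i)|\Big],
\end{equation}
where $C$ is a universal constant.
\end{theorem}

The theorem also holds for $\alpha\in(1/2,1)$, with $C$ depending only on $\alpha$ (see the end of Appendix~\ref{app:pattern}). Taking $f$ to be an indicator gives the result previewed above.

\begin{corollary}\label{cor:groups}
Let $\cF$ be spanned by the indicators of a finite collection $\cG$ of groups, and let $G\in\cG$ have positive probability. Then the coverage given $X_{n+1}\in G$ is at least $1-\alpha$. If $S\mid X$ is continuous, it is at most $1-\alpha+C/(\alpha(n+1)\PP(X\in G))$.
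\end{corollary}

One might fear that $\cZ$ contains little besides $\xi$, in which case \eqref{eq:set} would be the useless rule of Section~\ref{sec:warm}. The next result excludes this for every covariate distribution. Let $\mu=\Ber(\alpha)^{\otimes N}$. For continuous scores, this is the law of the errors made by an oracle that knows the conditional quantiles.

\begin{proposition}\label{prop:entropy}
For every $P$ and $\Phi$, we have $\E[-\log\mu(\cZ(\epsilon/2))]\le C_\alpha\,d\log N$.
\end{proposition}

To turn this into a statement about $\hat t$, we impose conditions of the kind used in quantile estimation. They concern the scores only, and Theorem~\ref{thm:main} does not need them. Let $q(x)$ be the $(1-\alpha)$-quantile of $S\mid X=x$.

\begin{assumption}\label{ass:reg}
There is $L\ge1$ such that, for almost every $x$, the law of $S\mid X=x$ has a density that is at most $L$ everywhere and at least $1/L$ on $[q(x)-1/L,\,q(x)+1/L]$. In addition, $\E[|S-q(x)|\mid X=x]\le L$.
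\end{assumption}

\begin{theorem}\label{thm:accuracy}
Let $\chi:=\PP(Y_{n+1}\in\hat C(X_{n+1})\mid\{(X_i,Y_i)\}_{i=1}^n,X_{n+1})-(1-\alpha)$. For i.i.d.\ data satisfying Assumption~\ref{ass:reg},
\[
\E[\chi^2]+\E\big[\min\{(\hat t-q(X_{n+1}))^2,1\}\big]\le C_{\alpha,L}\left(\frac{d\log N}{N}+\inf_{g\in\cF}\Big\{\E[(q(X)-g(X))^2]+\frac{\E|g(X)|}{N}\Big\}\right).
\]
\end{theorem}

Up to the logarithm, this is the usual rate for fitting $d$ parameters. It requires no moment or eigenvalue condition on $\Phi$.

\begin{proof}[Proof sketch of Theorems~\ref{thm:main} and~\ref{thm:accuracy}]
By symmetry, the weighted miscoverage of the test point is the expected weighted fraction of errors in the maximizer. By \eqref{eq:balance}, we may replace the maximizer with $\xi$. Lemma~\ref{lem:pattern} then controls the result, and $d$ never appears.

For accuracy, suppose first that $\xi$ were drawn from $\mu$. To the precision of \eqref{eq:range}, the sum $\sum_i\xi_i\Phi_i$ takes $N^{O(d)}$ values. Its realized value would then typically have probability $N^{-O(d)}$, which is Proposition~\ref{prop:entropy}. In reality, $\xi$ is determined by the ranks. However, the sum can be computed in one pass over the unsorted sample with $O(d\log N)$ bits of memory. We show that, during the first half of such a pass, this much memory says very little about the next label. The counting argument therefore applies to each half of the sample. Finally, a set of large $\mu$-measure contains a vector that differs from the oracle's errors mainly at scores close to $q(X_i)$. The maximizer has a total score at least as large as that vector's, which forces it to be close to the oracle as well.
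\end{proof}

\subsection{Sharpness of the bound}\label{sec:lower}

For the lower bounds, take $\cX=\{1,\dots,d\}$, $\mathcal Y=\R$ and $S(x,y)=y$, and let $\cF$ consist of all functions on $\cX$. Call a rule \emph{valid} for a law of the data if its coverage given $X_{n+1}=x$ is at least $1-\alpha$ for each $x$ of positive probability. Let $\Err^*$ be the supremum of its marginal overcoverage $\Err(1)$ over i.i.d.\ laws with $Y\mid X$ continuous.

\begin{proposition}\label{prop:lower}
Consider any unrandomized rule, not necessarily a threshold rule.
\begin{enumerate}
\item[(a)] If it is valid for all exchangeable laws and $2\le d\le4\alpha N$, then $\Err^*\ge(d-1)/(8N)$.
\item[(b)] If it is valid for all i.i.d.\ laws, then $\Err^*\ge(\alpha N-\lfloor\alpha N\rfloor)/N$. If, in addition, $d$ is sufficiently large in terms of $n$ and $\alpha$, then
\[
\Err^*\ge\frac1{500}\min\Big\{\alpha,\frac1{\alpha N}\Big\}.
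\]
\end{enumerate}
\end{proposition}

Part (a) applies to the unrandomized set of \citet{GCC}, whose one-sided proof uses only exchangeability. Thus \eqref{eq:old} has the right order for that set. Since $\Err(1)\le\alpha$ always holds, part (b) shows that \eqref{eq:new} is the best dimension-free bound in both $n$ and $\alpha$, up to a universal constant.

\subsection{Related work}

Mondrian conformal prediction \citep{VovkBook} has a per-group error that does not depend on the number of groups, but its groups must be disjoint. For overlapping groups and general linear classes, \citet{Jung2023} and \citet{Duchi2025} analyze ordinary quantile regression, and \citet{Kandinsky} allow weights that depend on the label. Duchi's error is of order $\sqrt{(d/n)\log(n/d)}$. It holds conditionally on the calibration data, which is a stronger notion than $\Err$. \citet{Aldirawi2026} obtain one-sided control for overlapping groups and general losses. They also prove a rank-granularity bound for deterministic symmetric rules by permuting a fixed data set, and Proposition~\ref{prop:lower}(a) sums that argument over groups. \citet{Noarov2026} derandomize multicalibration, a different target, and \citet{Vovk2025} discusses the gap between i.i.d.\ and exchangeable prediction. To our knowledge, \eqref{eq:old} was the best general finite-sample bound for informative unrandomized sets.

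Several of our tools are borrowed. The pattern comes from higher-order sigma-delta quantization \citep{DD2003}, using the filter of \citet{Gunturk2003}. \citet{GL2021} applied such schemes to Bernstein polynomials. Lemma~\ref{lem:pattern} adds the one-sided constraint and the dependence on $\alpha$. Obtaining a threshold by optimizing over a fixed range is the maximal-in-range principle of mechanism design \citep{NR2007}. The link between the size of a set and a randomly weighted maximum over it follows \citet{BS2007} and \citet{HJ2012}. Comparing a structured sequence with a random one through small-memory computations is a theme of \citet{Nisan1992}. The Ramsey reduction to order-based rules in Proposition~\ref{prop:lower}(b) follows \citet{MSM1985}.

\section{Extension to infinite dimensional classes}\label{sec:infinite}

Now let $\cX\subseteq\R^p$, and sort the covariates themselves when forming $\xi$. Besides $\cF$, we wish to protect a countable class $\cH$ of measurable functions $\cX\to[-1,1]$. The coverage bounds below extend to pointwise limits of sequences in $\cH$, which is enough for the usual uncountable classes. Define the discrepancy
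\[
\disc_m(\cH):=\sup_{k\le m}\ \sup_{x_1,\dots,x_k\in\cX}\ \min_{\sigma\in\{\pm1\}^k}\ \sup_{h\in\cH}\Big|\sum_{i=1}^k\sigma_ih(x_i)\Big|.
\]
Choose an integer $m\ge2$ and set $\lambda_m:=2\disc_{2m}(\cH)\log_2(N)/m$. In \eqref{eq:programs}, replace $\cZ$ with
\begin{equation}\label{eq:rangeH}
\cZ_{\cH}:=\Big\{z\in\cZ:\ \sup_{h\in\cH}\Big|\frac1N\sum_{i=1}^Nh(X_i)(z_i-\xi_i)\Big|\le\lambda_m\Big\}.
\end{equation}

\begin{theorem}\label{thm:infinite}
For i.i.d.\ data, the resulting unrandomized set satisfies Theorem~\ref{thm:main} for $\cF$, and $\Err(h)\ge-\lambda_m$ for all non-negative $h\in\cH$. If $S\mid X$ is continuous, then
\[
\sup_{h\in\cH}|\Err(h)|\le\lambda_m+\frac C{\alpha N}.
\]
Theorem~\ref{thm:accuracy} also holds, with $d\log N$ replaced by $d\log N+m\log^2N$.
\end{theorem}

The corresponding result of \citet[Theorem 3]{GCC} contains an interpolation term and a derivative of the penalty at the fitted function. The bound here is known in advance and does not depend on $P$. In the examples below we take $m$ of order $N/\log^3N$, so that the added term in Theorem~\ref{thm:accuracy} tends to zero. We use $\tilde O$ to hide logarithms.

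\subsection{Specialization to reproducing kernel Hilbert spaces}

Let $\cH$ be the unit ball of a separable space whose kernel is at most one on the diagonal. Random signs give $\disc_m(\cH)\le\sqrt m$, so the error is $\tilde O(n^{-1/2})$ for all continuous scores. For their unrandomized set, Proposition 1 and Lemma 4 of \citet{GCC} give $\tilde O(\sqrt\lambda+1/(\lambda n))$ at penalty level $\lambda$, under density and moment conditions. At best this is $\tilde O(n^{-1/3})$. \citet[Corollary 4.3]{Shen2026} reach a square-root rate by assuming a bounded density and a bounded expected norm for the fit.

For the Gaussian kernel on a bounded domain, Theorem~\ref{thm:main} gives more. Expand
\[
e^{-\gamma\|x-x'\|^2}=e^{-\gamma\|x\|^2-\gamma\|x'\|^2}\sum_{j\ge0}\frac{(2\gamma x^\top x')^j}{j!}
\]
and keep $O(\log N)$ terms, so that the remainder is at most $N^{-2}$ on the diagonal. The retained kernel generates a space $\cF$ of dimension $O(\log^pN)$. Every function in the unit ball is uniformly within $1/N$ of $\cF$. The error is therefore $O(1/(\alpha n))$ over the whole ball.

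\subsection{Specialization to Lipschitz functions and infinite families of groups}

Let $\cH$ be the $1$-Lipschitz functions from $[0,1]^p$ to $[-1,1]$. Any $m$ points lie on a path of length at most $C_pm^{1-1/p}$. Alternating the signs along this path gives $\disc_m(\cH)\le C_pm^{1-1/p}$, so the error is $\tilde O(n^{-1/p})$. Optimizing the penalty in Proposition 3 of \citet{GCC} gives $\tilde O(n^{-1/(3\max\{p,2\})})$ for their unrandomized set.

For groups of fixed VC dimension $v\ge2$, the bound $\disc_m(\cH)\le C_vm^{1/2-1/(2v)}$ of \citet{Matousek1995} gives an error of $\tilde O(n^{-1/2-1/(2v)})$.

\section{Computing the prediction set}\label{sec:comp}

The pattern is generated by a recursion in $O(n)$ steps. The threshold \eqref{eq:set} is then the difference of two mixed-integer linear programs, each with the $d$ equality constraints in \eqref{eq:range}. No search over candidate responses is needed.

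For fixed $d$, a small modification runs in polynomial time. The proofs of Theorems~\ref{thm:main} and~\ref{thm:accuracy} apply to any set $\cZ'$ with $\cZ(\epsilon/2)\subseteq\cZ'\subseteq\cZ(\epsilon)$ that is computed symmetrically from the covariates. Let $K=\sum_i[-1,1]\Phi_i$ and $\gamma=\epsilon/(4N)$. Among the sorted feature vectors, take the first basis of their span that has maximal volume. By Cramer's rule, every $\Phi_i$ has coordinates in $[-1,1]$ in this basis, which is a barycentric spanner in the sense of \citet{AK2008}. Round these coordinates toward zero to multiples of $\gamma$, and call the result $\tilde\Phi_i$. Then $\sum_iz_i(\tilde\Phi_i-\Phi_i)\in(\epsilon/4)K$ for every binary $z$, so we may take
\[
\cZ'=\Big\{z\in\{0,1\}^N:\ \sum_iz_i\tilde\Phi_i-\sum_i\xi_i\Phi_i\in(3\epsilon/4)K\Big\}.
\]
The partial sums of $z_i\tilde\Phi_i$ take at most $(1+2N/\gamma)^d$ values. Dynamic programming over these values, followed by one linear feasibility test for each, computes $\hat t$ in $(N/\alpha)^{O(d)}$ arithmetic operations.

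\section{Choosing the function class}\label{sec:choice}

Under \eqref{eq:old}, enlarging $\cF$ costs both coverage accuracy and estimation accuracy. For our set only the second cost remains, and Theorem~\ref{thm:accuracy} quantifies it.

Two limitations should be kept in mind. First, the constant $C$ produced by our proof is large, and we have not tried to reduce it. When $d\le C/\alpha$, the set of \citet{GCC} has the better bound. Since $d$ is known in advance, one can always obtain the factor $\min\{d,C/\alpha\}$. Second, we have no algorithm that is polynomial in $d$, and none for a general class $\cH$. When randomization is acceptable, their randomized set is exact and much cheaper. Whether \eqref{eq:new} can be attained by an informative unrandomized rule in time polynomial in both $n$ and $d$ remains open.

\appendix
\section{Appendix}

\subsection{Proof of the main coverage guarantee}\label{app:main}

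We first put the ranks in a convenient form. Attach an independent uniform variable $U_i$ to each point, and order the pairs $(\Phi_i,U_i)$ lexicographically. In Section~\ref{sec:infinite}, use $(X_i,U_i)$ instead. Let $V_i$ be the conditional probability, given the $i$th pair, that an independent copy precedes it. Ties have probability zero, so $\E[V_i^k]$ is the probability that a given one of $k+1$ i.i.d.\ pairs comes last, namely $1/(k+1)$. Hence $V_i$ is uniform on $[0,1]$.

The triples $(X_i,Y_i,V_i)$ are i.i.d., and almost surely the $V_i$ are in the same order as the pairs. Since $\cZ$ does not depend on how ties are broken, we take $R_i=\#\{j:V_j<V_i\}$ throughout the Appendix. The variables $U_i$ appear only in the analysis.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat z_i=1$ if every maximizer of $\sum_{j=1}^Nz_jS_j$ over $\cZ$ has $z_i=1$, and let $\hat z_i=0$ otherwise. Then
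\[
\hat z_N=\ind\{M_1+S_N>M_0\}=\ind\{Y_N\notin\hat C(X_N)\}.
\]
Permuting the data permutes $\hat z$ and $\xi$ in the same way, so the triples $(X_i,\hat z_i,\xi_i)$ are exchangeable. Given $(X_N,V_N)$, the rank $R_N$ is $\Bin(n,V_N)$, and so $\E[\xi_N\mid X_N,V_N]=B_u(V_N)$. For every integrable $f$ we obtain
\begin{equation}\label{eq:identity}
\Err(f)=\E\big[f(X_N)(\alpha-B_u(V_N))\big]+\E\Big[\frac1N\sum_{i=1}^Nf(X_i)(\xi_i-\hat z_i)\Big].
\end{equation}

Suppose $f\in\cF$ is non-negative. The first term is at least $\epsilon\E[f(X)]$ by Lemma~\ref{lem:pattern}(i). The vector $\hat z$ lies coordinatewise below an element of $\cZ$, so the second term is at least $-\epsilon\E[f(X)]$ by \eqref{eq:balance}. This proves the first claim.

Now suppose $S\mid X$ is continuous. Given the covariates, $\cZ$ is fixed and the scores are independent and atomless. The maximizer is then almost surely unique, so $\hat z\in\cZ$. By \eqref{eq:balance} and \eqref{eq:identity}, for every $f\in\cF$,
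\[
|\Err(f)|\le\E[|f(X_N)|\,\omega],\qquad\omega:=\alpha-B_u(V_N)+\epsilon\in[0,2].
\]
Lemma~\ref{lem:pattern}(ii) gives $\E[\omega]\le C/(\alpha N)$.

Let $F=\E[\max_i|f(X_i)|]$, which we may assume is positive. The events
\[
\Big\{|f(X_i)|>2F,\ \max_{j\ne i}|f(X_j)|\le2F\Big\},\qquad1\le i\le N,
\]
are disjoint. By Markov's inequality, $\PP(\max_{j\ne i}|f(X_j)|\le2F)\ge1/2$. Independence therefore gives $F\ge(N/2)\,\E[|f(X)|\ind\{|f(X)|>2F\}]$. Consequently,
\[
|\Err(f)|\le2F\,\E[\omega]+2\,\E\big[|f(X)|\ind\{|f(X)|>2F\}\big]\le\frac{2CF}{\alpha N}+\frac{4F}N,
\]
which is \eqref{eq:new}.
\end{proof}

\subsection{Proofs of the accuracy guarantees}

\subsubsection{Proof of Proposition~\ref{prop:entropy}}

Our first lemma shows that no fixed function of $V_j$ is likely to correlate with the labels.

\begin{lemma}\label{lem:mgf}
There is $\rho>0$, depending only on $\alpha$, such that for all $0\le k<N$ and all measurable $\psi:[0,1]\to[-1,1]$,
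\[
\E\Big[\exp\Big(\rho\sum_{j>k}\big\{\psi(V_j)(\xi_j-\alpha)-\tfrac12\psi(V_j)^2\big\}\Big)\,\Big|\,V_1,\dots,V_k\Big]\le C_\alpha\sqrt N.
\]
\end{lemma}

\begin{proof}
Fix $V_1,\dots,V_k$. Let $m=N-k$, $\phi(s)=\psi(s/m)$ and $c(s)=\#\{i\le k:mV_i<s\}$. Let $\Pi$ be a unit-rate Poisson process on $[0,m]$ with counting function $\Pi_s$, and set
\[
Z=\sum_{s\in\Pi}\big\{\phi(s)\,\eta_{c(s)+\Pi_{s-}}-\tfrac12\phi(s)^2\big\}.
\]
The event $\{\Pi_m=m\}$ has probability at least $1/(e\sqrt m)$. Conditionally on it, $\Pi$ is distributed as $\{mV_j\}_{j>k}$, and $c(s)+\Pi_{s-}$ is the rank of the point $s$. The ranks are distinct, so by Lemma~\ref{lem:pattern}(iii), replacing $\xi_j-\alpha$ with $\eta_{R_j}$ changes the sum in the statement by at most $C/\alpha$. It therefore suffices to prove that $\E[e^{\rho Z}]\le e$.

Let $\kappa(\tau)=C_\alpha(1+\tau)^{-3/2}$ be the bound in Lemma~\ref{lem:pattern}(iii), which is integrable on $[0,\infty)$. For integers $l\ge0$ define
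\[
\Gamma(s,l)=\int_s^m\phi(t)\,\E[\eta_{c(t)+l+\Poi(t-s)}]\,dt,\qquad\bar\Gamma(s)=\int_s^m|\phi(t)|\,\kappa(t-s)\,dt.
\]
Then $|\Gamma(s,l)|\le\bar\Gamma(s)$. For a bounded sequence $a$, we have $\frac{d}{d\tau}\E[a_{\Poi(\tau)}]=\E[a_{\Poi(\tau)+1}-a_{\Poi(\tau)}]$. Hence $\Gamma(\cdot,l)$ is Lipschitz and, for almost every $s$,
\[
-\partial_s\Gamma(s,l)=J(s,l):=\phi(s)\,\eta_{c(s)+l}+\Gamma(s,l+1)-\Gamma(s,l).
\]
Put $J_s=J(s,\Pi_{s-})$. Add up the drift and the jumps of $s\mapsto\Gamma(s,\Pi_s)$, which vanishes at $s=m$. This gives
\begin{equation}\label{eq:dynkin}
\sum_{s\in\Pi}\phi(s)\,\eta_{c(s)+\Pi_{s-}}=\Gamma(0,0)+\sum_{s\in\Pi}J_s-\int_0^mJ_s\,ds.
\end{equation}

Let $\Lambda=3+2\|\kappa\|_1$, $\rho=1/(2\Lambda^2)$ and $G_s=\rho(J_s-\phi(s)^2/2)$. Then $|G_s|\le\rho(3|\phi(s)|+2\bar\Gamma(s))\le\rho\Lambda\le1$. Young's convolution inequality gives $\|\bar\Gamma\|_2\le\|\kappa\|_1\|\phi\|_2$. Therefore
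\[
\int_0^m(e^{G_s}-1-G_s)\,ds\le\int_0^mG_s^2\,ds\le\rho^2\Lambda^2\|\phi\|_2^2=\frac\rho2\|\phi\|_2^2.
\]
Combining this with \eqref{eq:dynkin} and $\rho|\Gamma(0,0)|\le\rho\|\kappa\|_1\le1$, we get
\[
\rho Z=\rho\Gamma(0,0)+\sum_{s\in\Pi}G_s-\int_0^mG_s\,ds-\frac\rho2\|\phi\|_2^2\le1+\sum_{s\in\Pi}G_s-\int_0^m(e^{G_s}-1)\,ds.
\]
The process $G$ is bounded and predictable. Thus $\exp(\sum_{s\in\Pi}G_s-\int_0^m(e^{G_s}-1)\,ds)$ is the terminal value of the Poisson exponential martingale and has mean one.
\end{proof}

A \emph{sketch} with finite state space $\mathcal T$ consists of a fixed initial state $T_0$ and measurable updates
\[
T_k(z)=F_k\big(T_{k-1}(z),z_k,X_1,\dots,X_k\big)\in\mathcal T.
\]
It may look back at earlier covariates, but it remembers earlier labels only through its state. We call $H=\log|\mathcal T|$ its \emph{memory}.

\begin{lemma}\label{lem:sketch}
For every sketch and every $a\le\lceil N/2\rceil$,
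\[
\E\big[-\log\mu\{z:T_a(z)=T_a(\xi)\}\big]\le C_\alpha(H+\log N).
\]
\end{lemma}

\begin{proof}
Write $T_k=T_k(\xi)$, $O_i=(X_i,V_i)$ and $\mathcal O_k=\sigma(O_1,\dots,O_k)$. Let $p_k$ be the conditional law of $T_k$ given $\mathcal O_k$. Let $\nu_k(t)=\mu\{z:T_k(z)=t\}$, which is $\mathcal O_k$-measurable. Define $D_k=\E[\KL(p_k\|\nu_k)]$. This is finite because $\nu_k(T_k)\ge\alpha^k$, and $D_0=0$. The entropy of $p_a$ is at most $H$, so
\begin{equation}\label{eq:crossent}
\E[-\log\nu_a(T_a)]\le D_a+H.
\end{equation}

Fix $k<a$ and put $m=N-k\ge N/2$. Given $\mathcal O_{k+1}$, the map $F_{k+1}$ sends the law of $(T_k,\xi_{k+1})$ to $p_{k+1}$, and it sends $\nu_k\otimes\Ber(\alpha)$ to $\nu_{k+1}$. We apply the data processing inequality, the chain rule, and the bound $\KL(\Ber(p)\|\Ber(\alpha))\le(p-\alpha)^2/(\alpha(1-\alpha))$. With $I$ denoting mutual information, this yields
\begin{equation}\label{eq:increment}
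D_{k+1}\le D_k+I(T_k;O_{k+1}\mid\mathcal O_k)+\frac{\E[\Psi^2]}{\alpha(1-\alpha)},\qquad\Psi:=\E[\xi_{k+1}-\alpha\mid T_k,\mathcal O_{k+1}].
\end{equation}
We bound the two new terms conditionally on $\mathcal O_k$. Under this conditioning, $O_{k+1},\dots,O_N$ are i.i.d., and $T_k$ is a symmetric function of $V_{k+1},\dots,V_N$.

Mutual information is superadditive over independent variables. By symmetry,
\[
m\,I(T_k;O_{k+1}\mid\mathcal O_k)\le I(T_k;O_{k+1},\dots,O_N\mid\mathcal O_k)\le H.
\]

Next, $(T_k,\xi_{k+1})$ is a function of $V_{k+1},\dots,V_N$, so it is independent of $X_{k+1}$ given $V_{k+1}$. Thus $\Psi=\psi_{T_k}(V_{k+1})$ for functions $\psi_t:[0,1]\to[-1,1]$, $t\in\mathcal T$, that are fixed given $\mathcal O_k$. By symmetry and the definition of $\Psi$, for each $j>k$,
\[
\E[\psi_{T_k}(V_j)(\xi_j-\alpha)\mid\mathcal O_k]=\E[\psi_{T_k}(V_j)^2\mid\mathcal O_k]=\E[\Psi^2\mid\mathcal O_k].
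\]
Let $Z_t=\sum_{j>k}\{\psi_t(V_j)(\xi_j-\alpha)-\psi_t(V_j)^2/2\}$. Jensen's inequality and Lemma~\ref{lem:mgf} give
\[
\frac m2\,\E[\Psi^2\mid\mathcal O_k]=\E[Z_{T_k}\mid\mathcal O_k]\le\frac1\rho\log\sum_{t\in\mathcal T}\E[e^{\rho Z_t}\mid\mathcal O_k]\le C_\alpha(H+\log N).
\]
Substituting both bounds in \eqref{eq:increment}, we find $D_{k+1}-D_k\le C_\alpha(H+\log N)/N$. Sum over $k<a$ and use \eqref{eq:crossent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Let $\gamma=\epsilon/(4N)$ and $K_k=\sum_{i\le k}[-1,1]\Phi_i$. We build a sketch whose state encodes a vector $\tau_k$ with
\begin{equation}\label{eq:invariant}
\tau_k-\sum_{i\le k}z_i\Phi_i\in k\gamma K_k.
\end{equation}
Start from $\tau_0=0$. At step $k$, choose among $\Phi_1,\dots,\Phi_k$ a basis of their span with maximal volume, breaking ties by index. By Cramer's rule, each of these $k$ vectors has coordinates in $[-1,1]$. By induction, $\tau_{k-1}+z_k\Phi_k\in2K_k$, so its coordinates lie in $[-2N,2N]$. Round them toward zero to multiples of $\gamma$, and call the resulting vector $\tau_k$. The rounding error lies in $\gamma K_k$, which proves \eqref{eq:invariant}.

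The state is the list of rounded coordinates, padded with zeros to length $d$. The basis need not be stored, since it is a function of the covariates. Hence $H\le d\log(1+4N/\gamma)\le C_\alpha d\log N$.

Split the indices into two fixed halves of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$, and run the sketch separately on each. If $z$ and $\xi$ lead to the same final state on both halves, then \eqref{eq:invariant} gives
\[
\sum_{i=1}^N(z_i-\xi_i)\Phi_i\in2N\gamma K_N=(\epsilon/2)K_N,
\]
that is, $z\in\cZ(\epsilon/2)$. Since $\mu$ is a product measure, $\mu(\cZ(\epsilon/2))$ is at least the product of the two probabilities of agreement. By exchangeability, Lemma~\ref{lem:sketch} applies to each half, and the result follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:accuracy}}

Let $r_i=S_i-q(X_i)$, and let $z_i^0=\ind\{r_i>0\}$ be the oracle's errors. For $z\in\{0,1\}^N$ define
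\[
\cost(z):=\sum_{i=1}^N|r_i|\ind\{z_i\ne z_i^0\}=\sum_{i=1}^N(z_i^0-z_i)r_i.
\]

\begin{lemma}\label{lem:repair}
Under Assumption~\ref{ass:reg}, every nonempty $\mathcal A\subseteq\{0,1\}^N$ determined by the covariates satisfies
\[
\E\Big[\min_{z\in\mathcal A}\cost(z)\,\Big|\,X_1,\dots,X_N\Big]\le-2L^3\log\mu(\mathcal A).
\]
\end{lemma}

\begin{proof}
Condition on the covariates and let $c=1/(2L^3)$. Let $w$ be the positive or the negative part of some $r_k$. Put $\pi=\PP(w>0)$, which equals $\alpha$ or $1-\alpha$ respectively. We first show that
\begin{equation}\label{eq:onedim}
\E[\min\{a,cw\}]\le\pi(1-e^{-a})\le-\log(1-\pi+\pi e^{-a}),\qquad a\in[0,\infty].
\end{equation}
The lower bound on the density gives $\PP(cw>s)\le\pi-\min\{s/(cL),L^{-2}\}$. In particular, $a_0:=1/(\pi L^2)\le1$, and $\PP(cw>s)\le\pi(1-s)$ for $0\le s\le a_0$. For $a\le a_0$, integration gives $\E[\min\{a,cw\}]\le\pi(a-a^2/2)\le\pi(1-e^{-a})$. For $a>a_0$, we have $\E[\min\{a,cw\}]\le cL=\pi a_0/2\le\pi(1-e^{-a})$. The second inequality in \eqref{eq:onedim} is $x\le-\log(1-x)$.

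Define $\Omega(z_1,\dots,z_k)=-\log\mu(\mathcal A\mid z_1,\dots,z_k)$. Choose $z_1,z_2,\dots$ in turn, taking $z_k$ to minimize
\[
\Omega(z_1,\dots,z_k)+c|r_k|\ind\{z_k\ne z_k^0\}.
\]
Let $\Omega_0$ and $\Omega_1$ be the values of the first term at $z_k=0$ and $z_k=1$. They satisfy
\[
e^{-\Omega(z_1,\dots,z_{k-1})}=(1-\alpha)e^{-\Omega_0}+\alpha e^{-\Omega_1},
\]
so by induction at least one of them is finite. If $\Omega_1\ge\Omega_0$, the minimum equals $\Omega_0+\min\{\Omega_1-\Omega_0,c(r_k)_+\}$. Otherwise it equals $\Omega_1+\min\{\Omega_0-\Omega_1,c(r_k)_-\}$.

The variable $r_k$ is independent of $z_1,\dots,z_{k-1}$. In both cases, \eqref{eq:onedim} shows that the mean of the minimum over $r_k$ is at most $\Omega(z_1,\dots,z_{k-1})$. The final value $\Omega(z_1,\dots,z_N)$ is finite, so $z\in\mathcal A$ and this value is zero. Summing over $k$ gives $c\,\E[\cost(z)]\le-\log\mu(\mathcal A)$.
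\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Let $\tilde z$ minimize the cost over $\cZ$. Proposition~\ref{prop:entropy} and Lemma~\ref{lem:repair} give $\E[\cost(\tilde z)]\le C_{\alpha,L}\,d\log N$. Let $\hat z$ be the almost surely unique maximizer of $\sum_iz_iS_i$ over $\cZ$.

Fix $g\in\cF$ and put $b_i=q(X_i)-g(X_i)$, so that $S_i=r_i+b_i+g(X_i)$. Using $\sum_i(\hat z_i-\tilde z_i)S_i\ge0$ and then \eqref{eq:balance}, we obtain
\begin{align*}
\cost(\hat z)-\cost(\tilde z)&\le\sum_i(\hat z_i-\tilde z_i)(b_i+g(X_i))\\
&\le\sum_i|b_i|\big(\ind\{\hat z_i\ne z_i^0\}+\ind\{\tilde z_i\ne z_i^0\}\big)+2\epsilon\sum_i|g(X_i)|.
\end{align*}
Insert the inequality $|b_i|\le|r_i|/2+|b_i|\ind\{|r_i|\le2|b_i|\}$ and rearrange:
\[
\cost(\hat z)\le3\cost(\tilde z)+4\sum_i|b_i|\ind\{|r_i|\le2|b_i|\}+4\epsilon\sum_i|g(X_i)|.
\]
The upper bound on the density gives $\PP(|r_i|\le2|b_i|\mid X_i)\le4L|b_i|$. Taking expectations and using exchangeability,
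\begin{equation}\label{eq:costbound}
\E\big[|r_N|\ind\{\hat z_N\ne z_N^0\}\big]\le C_{\alpha,L}\frac{d\log N}N+16L\,\E[(q(X)-g(X))^2]+4\epsilon\,\E|g(X)|.
\end{equation}

Now condition on the calibration data and $X_N$, which fixes $\hat t$. The event $\{\hat z_N\ne z_N^0\}$ says that $S_N$ lies between $q(X_N)$ and $\hat t$. It therefore has conditional probability $|\chi|$, and $r_N$ has constant sign on it. Since the density is at most $L$, the conditional mean of $|r_N|\ind\{\hat z_N\ne z_N^0\}$ is at least
\[
\int_0^\infty(|\chi|-Ls)_+\,ds=\frac{\chi^2}{2L}.
\]
The lower bound on the density gives $|\chi|\ge L^{-2}\min\{|\hat t-q(X_N)|,1\}$. Together with \eqref{eq:costbound}, these two facts prove the theorem.
\end{proof}

\subsection{Proofs for infinite dimensional classes}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
The set $\cZ_{\cH}$ is computed symmetrically from the covariates, and $\xi\in\cZ_{\cH}\subseteq\cZ$. The proof of Theorem~\ref{thm:main} thus applies unchanged, including \eqref{eq:identity}.

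For non-negative $h\in\cH$, the first term of \eqref{eq:identity} is non-negative. The second is at least $-\lambda_m$, because $\hat z$ lies below an element of $\cZ_{\cH}$. For continuous scores we have $\hat z\in\cZ_{\cH}$. For any $h\in\cH$, the two terms are then at most $C/(\alpha N)$ and $\lambda_m$ in absolute value.

For the last claim, the proof of Theorem~\ref{thm:accuracy} shows that it suffices to prove
\begin{equation}\label{eq:entropyH}
\E[-\log\mu(\cZ_{\cH})]\le C_\alpha(d\log N+m\log^2N).
\end{equation}
We use the merge-and-reduce sketch of \citet{CM1996} and \citet{Bagchi2007}. It stores buffers of indices at levels $l=0,1,\dots$, and an index at level $l$ has weight $2^l$. When $z_k=1$, index $k$ enters level $0$. Whenever a buffer holds at least $m$ indices, we color them with the first sign vector of minimal discrepancy for $\cH$. We move the smaller color class up one level (the positive class in case of a tie) and discard the other.

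By induction, no buffer ever holds more than $2m$ indices. A reduction at level $l$ therefore changes the stored weighted sum of any $h\in\cH$ by at most $2^l\disc_{2m}(\cH)$. On a stream of length $a\le N$, at most $a/2^l$ indices reach level $l$, so that level is reduced at most $a/(2^lm)$ times. As $m\ge2$, at most $\log_2N$ levels are ever reduced. The final weighted sum is thus within $a\lambda_m/2$ of $\sum_{i\le a}z_ih(X_i)$, for every $h\in\cH$.

Between steps, at most $1+\log_2N$ buffers are occupied, each by fewer than $m$ indices. The memory is therefore at most $Cm\log^2N$. Run this sketch alongside the one from Proposition~\ref{prop:entropy} on each half of the sample. If $z$ and $\xi$ lead to the same final states, then $z\in\cZ_{\cH}$. Lemma~\ref{lem:sketch} now gives \eqref{eq:entropyH}.
\end{proof}

\subsection{Proofs of the lower bounds}

Given a data set of $N$ points, its \emph{error vector} has $i$th entry equal to one if the rule, calibrated on the other points, fails to cover point $i$. For an unrandomized rule, permuting the points permutes this vector.

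\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
A uniformly random ordering of a fixed data set is exchangeable. Validity for this law shows that, in every data set, at most $\lfloor\alpha n_x\rfloor$ of the $n_x$ points with covariate $x$ are errors.

Now take i.i.d.\ data with $Y\mid X$ continuous and $\PP(X=x)=p:=1/(4\alpha N)$ for each $x<d$. Every group contributes a non-negative amount to $\Err(1)$. Hence
\[
N\Err(1)\ge\sum_{x<d}\E[\alpha n_x\ind\{\alpha n_x<1\}]=(d-1)\,\alpha Np\;\PP\big(1+\Bin(n,p)<1/\alpha\big).
\]
Here $\alpha Np=1/4$. Since $np\le1/(4\alpha)$ and $1/\alpha-1\ge1/(2\alpha)$, Markov's inequality shows that the last probability is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
Fix a large integer $J$ and covariate values $x_1,\dots,x_M$. For an $N$-element set $I\subseteq\{1,\dots,M\}$ and $y\in\R^M$, let $E^I(y_I)$ be the error vector of $((x_i,y_i))_{i\in I}$, listed by increasing index. By the Lebesgue density theorem, we can fix $y$ so that each $y_I$ is a density point of its level set of $E^I$. Color each $I$ by $E^I(y_I)$. If $M$ is large enough in terms of $N$ and $J$, Ramsey's theorem gives $J$ indices all of whose $N$-element subsets have the same color $w=(w_0,\dots,w_n)$.

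Define $P$ by drawing $i$ uniformly from these $J$ indices, setting $X=x_i$, and drawing $Y$ uniformly from $[y_i-h,y_i+h]$. Given the test index, the $N$ sampled indices are distinct with probability at least $1-N^2/J$. Conditionally on distinct indices, the error vector equals $w$ with probability tending to one as $h\to0$. For small $h$ we conclude:
\begin{itemize}
\item the marginal miscoverage is within $2N^2/J$ of $\sum_kw_k/N=\int_0^1B_w$;
\item given that the test index is the $j$th smallest of the $J$, the miscoverage is within $2N^2/J$ of $B_w((j-1)/J)$.
\end{itemize}

For the first claim, take every $x_i=1$. For large $J$, validity forces $\sum_kw_k\le\lfloor\alpha N\rfloor$. Letting $J\to\infty$ proves the claim.

For the second claim, take $M=d$ and $x_i=i$. Since $B_w$ is $n$-Lipschitz, validity gives $B_w\le\alpha+3N^2/J$ on $[0,1]$. There are finitely many patterns, so for $J$ large in terms of $n$ and $\alpha$ this implies $B_w\le\alpha$.

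In particular $w_0=B_w(0)=0$. For $k\ge1$, let $\pi_k=\PP(\Poi(k)=k)$, and let $\pi_0=1$. This sequence is decreasing, and $\pi_k\ge1/(e\sqrt k)$. If $w_k=1$, then
\[
\alpha\ge B_w(k/n)\ge\PP(\Bin(n,k/n)=k)=\frac{\pi_k\pi_{n-k}}{\pi_n}\ge\frac1{e\sqrt k}.
\]
So $w_k=0$ for all $k<k^*:=\max\{1,(e\alpha)^{-2}\}$. When $nv\le k^*/30$, Chebyshev's inequality gives
\[
B_w(v)\le\PP(\Bin(n,v)\ge k^*)\le\frac{4nv}{(k^*)^2}\le\frac{4e^2\alpha^2}{30}\le\frac\alpha2.
\]
It follows that
\[
\int_0^1(\alpha-B_w)\ge\frac\alpha2\min\Big\{1,\frac{k^*}{30n}\Big\}\ge\frac1{444}\min\Big\{\alpha,\frac1{\alpha N}\Big\}.
\]
Taking $J$ large enough to absorb the error $2N^2/J$ completes the proof.
\end{proof}

\subsection{Construction of the pattern}\label{app:pattern}

Write $(\Delta a)_k=a_k-a_{k-1}$. If $K$ is binomial or Poisson with variance $\sigma^2\ge1$, then every bounded sequence $a$ on $\mathbb Z$ satisfies
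\begin{equation}\label{eq:smooth}
|\E[(\Delta^ra)_K]|\le C\|a\|_\infty\,\sigma^{-r},\qquad r\in\{1,3\}.
\end{equation}
To see this, write $K$ as a sum of $r$ independent variables of the same type, each with variance at least $\sigma^2/6$. Each summand has a unimodal mass function with maximum at most $C/\sigma$. The first difference of that function thus has $\ell_1$ norm at most $2C/\sigma$. Summation by parts and Young's inequality give \eqref{eq:smooth}.

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
Let $Q=\lfloor1/(2\alpha)\rfloor$, so that $1/4<\alpha Q\le1/2$. Let $\alpha'=\alpha-\epsilon\ge\alpha/2$. Let $k_0=AQ^2$, where $A\ge8$ is a universal constant chosen in Step 3. For $0\le k\le n$, write $\underline k=\min\{k,n-k\}$ and
\[
\delta_k=\frac{\alpha Q}4\Big(\frac{k_0}{\max\{k_0,\underline k\}}\Big)^{3/2}\ind\{Q\mid k\}.
\]
We will place ones only at multiples of $Q$, with local frequency $y_j=\alpha'Q-\delta_{Qj}\in[1/16,1/2]$.

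\medskip\noindent\textbf{Step 1: quantization.}
Let $\ell=33$, $h_2=-2/(\ell-1)$, $h_3=1/(2\ell-1)$ and $h_1=1-h_2-h_3$. Direct calculation shows that $1-h_1t-h_2t^\ell-h_3t^{2\ell}$ has a triple root at $t=1$, and that $|h_1|+|h_2|+|h_3|=1+4/(\ell-1)=9/8$. Set $w_j=0$ for $j\notin[0,n/Q]$. For $0\le j\le n/Q$, define recursively
\[
x_j=y_j+h_1w_{j-1}+h_2w_{j-\ell}+h_3w_{j-2\ell},\qquad b_j=\ind\{x_j\ge1/2\},\qquad w_j=x_j-b_j.
\]
By induction, $x_j\in[-1/2,3/2]$ and $|w_j|\le1/2$. For $j\in\mathbb Z$ let
\[
\zeta_j=h_1w_{j-1}+h_2w_{j-\ell}+h_3w_{j-2\ell}-w_j.
\]
Then $|\zeta_j|\le17/16$, and $\zeta_j=b_j-y_j$ for $0\le j\le n/Q$. Because of the triple root, $\zeta=\Delta^3a$ for a sequence with $\|a\|_\infty\le C$. The pattern is
\[
u_k=\tilde u_k\ind\{\underline k\ge2k_0\},\qquad\text{where}\quad\tilde u_k=b_{k/Q}\ind\{Q\mid k\}.
\]

\medskip\noindent\textbf{Step 2: the sequence $\eta$.}
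For $k\in\mathbb Z$, let $\pi_k=Q\ind\{Q\mid k\}-1$ and $\eta_k=\alpha'\pi_k+\zeta_{k/Q}\ind\{Q\mid k\}$. Then $|\eta_k|\le2$, and the sum of $\eta$ over any interval is at most $C$ in absolute value. Moreover,
\begin{equation}\label{eq:decomp}
\tilde u_k=\alpha'+\eta_k-\delta_k,\qquad0\le k\le n.
\end{equation}
We claim that
\begin{equation}\label{eq:third}
\eta=\Delta^3a'\quad\text{for a sequence with}\quad\|a'\|_\infty\le CQ^2.
\end{equation}
The sequence $\pi$ is the difference of a $Q$-periodic, mean-zero sequence bounded by $Q$. Each further periodic, mean-zero antidifference costs a factor of at most $Q$. Since $\alpha'Q^3\le Q^2$, this handles $\alpha'\pi$.

For the other term, let $a_k^\#=a_{k/Q}\ind\{Q\mid k\}$, and let $\Sigma$ be the moving sum $(\Sigma c)_k=c_k+\dots+c_{k-Q+1}$. Since $(\Delta\Sigma c)_k=c_k-c_{k-Q}$, that term equals $\Delta^3\Sigma^3a^\#$. We have $\|\Sigma a^\#\|_\infty\le\|a\|_\infty$, and so $\|\Sigma^3a^\#\|_\infty\le CQ^2$. This proves \eqref{eq:third}. No constant so far depends on $A$.

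\medskip\noindent\textbf{Step 3: proof of (i).}
Let $K\sim\Bin(n,v)$ and $s=n\min\{v,1-v\}$. The variance of $K$ lies in $[s/2,s]$, and $\underline K\le s+|K-nv|$. If $s\le k_0$, Chebyshev's inequality gives
\[
B_u(v)\le\PP(\underline K\ge2k_0)\le1/k_0\le\alpha/2\le\alpha'.
\]
Suppose instead that $s>k_0$. By \eqref{eq:smooth} with $r=1$ and Chebyshev's inequality,
\[
Q\,\PP(Q\text{ divides }K,\ \underline K\le2s)\ge1-|\E[\pi_K]|-Q/s\ge1-CA^{-1/2}-A^{-1}\ge\tfrac12
\]
once $A$ is large. Therefore
\[
\E[\delta_K]\ge\frac\alpha8\Big(\frac{k_0}{2s}\Big)^{3/2}\ge\frac{(A/2)^{3/2}}{32}\,Q^2s^{-3/2}.
\]
By \eqref{eq:smooth} and \eqref{eq:third}, $|\E[\eta_K]|\le CQ^2s^{-3/2}$. Fix $A$ large enough that $\E[\delta_K]\ge|\E[\eta_K]|$. Then \eqref{eq:decomp} gives $B_u(v)\le\E[\tilde u_K]\le\alpha'$.

\medskip\noindent\textbf{Step 4: proofs of (ii) and (iii).}
Summing over multiples of $Q$ shows that $\sum_k\delta_k$ and $\sum_k(\tilde u_k-u_k)$ are both at most $Ck_0/Q\le C/\alpha$. Also $N(\alpha-\alpha')=\alpha$. By \eqref{eq:decomp},
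\[
\sum_{k=0}^n|u_k-\alpha-\eta_k|\le C/\alpha.
\]
The Poisson bound in (iii) follows from \eqref{eq:smooth} and \eqref{eq:third} when $\tau\ge1$, and from $|\eta_k|\le2$ otherwise. Finally, $\int_0^1B_u=\sum_ku_k/N$ and $|\sum_{k=0}^n\eta_k|\le C$, so the last display also gives (ii).
\end{proof}

For $\alpha>1/2$, take $Q=1$ and choose $\ell$ so that $2/(\ell-1)\le\min\{1/16,1-\alpha\}$. Then $y_j\in[1/8,\alpha]$, and the induction in Step 1 still gives $x_j\in[-1/2,3/2]$. The remaining steps and the proof of Theorem~\ref{thm:main} go through, with constants that depend on $\alpha$.

\end{document}
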